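# The Price of Unknown Distributions in Clustering Data Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data is lost by not knowing the distributions when sequences drawn from $K\ge3$ composite clusters of continuous distributions are to be clustered. No smoothness is assumed, and no distance between clusters is prescribed. The difficulty of an instance is instead measured by the sequence length $n$ required by the best rank-based rule designed with full knowledge of that instance. For scalar observations, error probability $\delta$, and clusters of squared Hellinger diameter $d\le 1/(n\,\mathrm{polylog}\,n)$, the length
$$n\log(1/\delta)+n^{7/4}\log^{1/4}(1/\delta)+n^3d$$
is shown to be necessary and sufficient, up to powers of $\log n$. It is attained by a k-medoids algorithm whose running time is nearly linear in the length. The algorithm compares two sequences with the help of all the others, and this is essential. At constant $\delta$, the best distance computed from two sequences alone needs length $n^2$ to separate the clusters, and the Kolmogorov–Smirnov distance needs $n^4$. For observations in $\mathbb R^m$ and $d=0$, the optimal exponent is $\min\{1+3m/4,\,(2m+4)/3\}$.

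## I. Introduction

This paper asks how long data sequences must be if they are to be clustered with no knowledge of the continuous distributions behind them. The model is that of Wang, Li, Bucci, Liang, Chen and Varshney [1]. Each of $M$ sequences is drawn from a member of one of $K$ sets of distributions, and the sequences must be grouped according to these sets.

It was shown in [1] that k-medoids is exponentially consistent under the Kolmogorov–Smirnov (KS) distance and the maximum mean discrepancy (MMD). The simulations there also showed that neither distance is always the better one. Later work treated linkage algorithms [2], [3] and sequential algorithms [4]. All of these results fix a distance first and express the guarantee through it. When the guarantee is weak, they do not say whether the instance is hard or the distance was badly chosen. Sharp sample complexities are known for clustering on a finite alphabet with prescribed total variation separation [5], but they grow with the alphabet size.

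We compare a single algorithm with the best rule for each instance. That rule may be designed with full knowledge of the distributions, but it may use only the ranks of the observations, as every KS-based method does. Some restriction of this kind is needed. Two known distributions that occupy complementary random halves of a fine grid are told apart by one sample, whereas no fixed length suffices when the halves are unknown. The benchmark is the continuous analogue of the one introduced by Acharya et al. [6], [7] for two discrete distributions. They showed that about $n^{3/2}$ samples suffice, and about $n^{7/6}$ can be necessary, to match a label-invariant rule that uses $n$. See [8] for a related treatment of uniformity testing. We know of no earlier result of this type for three or more clusters of continuous distributions.

Table I gives our results for scalar observations. Each entry is both an upper and a lower bound, up to powers of $\log n$.

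**Table I: Length needed when the best tailored rank rule needs $n$**

| Method | Length |
|---|---|
| KS distance ($d=0$, constant $\delta$) | $n^4$ |
| Best distance between two sequences | $n\log(1/\delta)+n^2$ |
| Best algorithm | $n\log(1/\delta)+n^{7/4}\log^{1/4}(1/\delta)+n^3d$ |

The last two rows differ because the samples of a third cluster can serve as *landmarks*. They show where on the line two other clusters should be compared, and a distance between two sequences never sees them. Our main structural result, Lemma A.4, states that whatever any rank rule can detect is visible on a quantile partition of the pooled data at some resolution.

Several tools come from discrete distribution testing. The chi-square statistic is that of [7], [9]. The power $3/4$ arises in Hellinger closeness testing in the work of Diakonikolas and Kane [10], and hiding light cells among heavy ones goes back to [11]. The dependence on the confidence level and on a tolerance was studied for total variation in [12] and [13]. Our lower bound for composite clusters uses moment matching in the manner of [14]. Two-sample tests over interval partitions appear in [15], [16]. What is new here is the reduction from arbitrary rank rules, the landmark construction, and the sharp rates that follow from them.

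Section II sets up the model. Section III gives the algorithm and the matching lower bound. Section IV treats distances between two sequences, and Section V treats vector observations. Proofs are in the Appendix.

## II. System Model and Preliminaries

### A. Clustering Problem

Fix $K\ge3$ and $M\ge K+1$. An *instance* consists of disjoint nonempty sets $\mathcal P_1,\dots,\mathcal P_K$ of distributions on $\mathbb R^m$ with continuous marginals. We take $m=1$ except where stated otherwise.

A *configuration* is a list $p_1,\dots,p_M$ of members of these sets in which every set is represented. Sequence $\mathbf x_i$ consists of $N$ independent samples from $p_i$, and the sequences are independent. A clustering rule may be randomized. It errs unless it outputs exactly the partition of the sequences by cluster. Its error probability $P_e$ on an instance is the supremum over configurations.

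For a finite partition $\Pi$ of the sample space, let
$$h(p,q)=\int\frac{(dp-dq)^2}{dp+dq},\qquad h_\Pi(p,q)=\sum_{f\in\Pi}\frac{(p(f)-q(f))^2}{p(f)+q(f)},$$
with $0/0=0$. Refining $\Pi$ cannot decrease $h_\Pi$, and $h_\Pi\le h\le2$. The squared Hellinger distance $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ satisfies $H^2\le h\le2H^2$. The diameter of an instance is
$$d_L=\max_k\sup_{p,q\in\mathcal P_k}h(p,q).$$

### B. Preliminaries of Rank Rules

A *rank rule* sees the data only through the relative order of all observations in each coordinate.

**Definition II.1.** The *tailored length* of an instance is the smallest length at which some rank rule has $P_e\le1/3$ on it. The class $\mathcal I(n,d)$ consists of all instances with tailored length at most $n$ and $d_L\le d$.

No separation between the clusters is assumed beyond this.

### C. Additional Notations

Put
$$L=\lceil\log^2n\rceil,\qquad \Lambda=\log(1/\delta),\qquad \Psi=n\Lambda+n^{7/4}\Lambda^{1/4}+n^3d.$$
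The letters $c,C$ denote positive constants that depend only on $M$ and $m$ and may change between occurrences. The notation $o(1)$ refers to $n\to\infty$. The following is in force throughout.

**Assumption 1.** The integer $n$ exceeds a constant depending on $M$ and $m$. Moreover, $0<\delta\le1/10$ and $0\le d\le1/(nL^4)$.

A dissimilarity *separates* the clusters if each of its values within a cluster is smaller than each of its values between clusters.

## III. Clustering with Pooled Partitions

Given two samples and a partition $\Pi$, let $T_f$ and $S_f$ be the sum and the difference of their counts in cell $f$. Let $B'$ be the number of cells with $T_f>0$. Define
$$Q_\Pi=\sum_{f:T_f>0}\Big(\frac{S_f^2}{T_f}-1\Big),\qquad R_\Pi(u)=C_0\big(\sqrt{B'u}+u\big),$$
where $C_0$ is the absolute constant of Lemma A.1.

**Algorithm 1: Pooled dissimilarity**

1. Let $\nu$ be the largest power of two not exceeding $N/5$. Pool the first $\nu$ samples of all $M$ sequences.
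2. For $B=1,2,4,\dots,\nu$, cut the line at pooled sample points into $B$ intervals containing $M\nu/B$ pooled points each. This gives a list of nested partitions $\Pi_B$.
3. Take an independent Poisson$(\nu)$ number of fresh samples from each sequence. Stop with an error if one of these numbers exceeds $3\nu$.
4. Let $\Pi^{(r)}$ be the $r$-th partition in the list, and let $u_r=\log(15M^2r^2/\delta)$. From the fresh samples of sequences $i\neq j$, compute
$$D(i,j)=\frac1{3\nu}\max_r\big[Q_{\Pi^{(r)}}-R_{\Pi^{(r)}}(u_r)\big]_+.$$
Set $D(i,i)=0$.

**Algorithm 2: Clustering**

- *Known $K$.* Choose one sequence as a center. Repeatedly add the sequence whose smallest $D$-value to the current centers is largest, until there are $K$ centers. Then run the k-medoids assignment and center updates, as in [1].
- *Unknown $K$.* Join $i$ and $j$ when $D(i,j)\le d$, and output the connected components.

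Algorithm 1 uses only ranks, takes time $O(M^2N\log N)$, and does not need $n$, $d$ or $K$.

### A. Upper Bound

**Theorem III.1.** *Let $N\ge L^4\Psi$. For every configuration of every instance in $\mathcal I(n,d)$, with probability at least $1-\delta$, all pairs within a cluster have $D(i,j)\le d$ and all other pairs have $D(i,j)>d$.*

*Outline of proof.* Reveal the samples of the other clusters to the tailored rule, and expand the difference of two distributions along the nested partitions. The information carried by resolution $B$ is at most of order $(n^2/B)h_{\Pi_B}$, and resolutions above $n^{8/5}$ are negligible. Since the tailored rule succeeds, some $h_{\Pi_B}$ is large enough for $Q_{\Pi_B}$ to detect. Appendix B gives the details. ∎

**Corollary III.1.1.** *If $N\ge L^4\Psi$, both versions of Algorithm 2 have $P_e\le\delta$ on $\mathcal I(n,d)$.*

*Proof.* On the event of the theorem, the connected components are the true clusters. On the same event, the initialization takes one center from each cluster, the first assignment is correct, and later updates preserve it. ∎

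### B. Lower Bound

The converse applies to all rules, whether or not they use ranks, even if they know $K$, $n$ and $d$.

**Theorem III.2.** *If a rule for sequences of length $N$ has $P_e\le\delta$ on every instance in $\mathcal I(n,d)$, then $N\ge L^{-11}\Psi$.*

*Outline of proof.* A third cluster lets the tailored rule identify nearly $n$ small cells from ranks. The first two clusters differ on a random subset of these cells, and heavier cells hide that subset. When $d>0$, small differences inside the clusters conceal it further. See Appendix B. ∎

The two theorems determine the best possible error probability.

**Corollary III.2.1.** *For $N\ge L^5n^{7/4}$, the minimax error probability $P_e^*$ over $\mathcal I(n,0)$ satisfies*
$$L^{-C}\min\Big\{\frac{N^4}{n^7},\frac Nn\Big\}\le\log\frac1{P_e^*}\le L^{C}\min\Big\{\frac{N^4}{n^7},\frac Nn\Big\}.$$

*Proof.* Solve the conditions of Corollary III.1.1 and Theorem III.2 for $\Lambda$. ∎

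## IV. Distances Between Two Sequences

A *pairwise distance* is any measurable, possibly randomized, real function of two sequences. This includes the KS distance and MMD with any kernel. The analysis in [1] rests on the smallness of
$$P\big(\mathrm{dist}(\mathbf x,\mathbf x')\ge\mathrm{dist}(\mathbf x,\mathbf y)\big),\tag{1}$$
where $\mathbf x,\mathbf x'$ come from one cluster and $\mathbf y$ from another.

For the upper bound we use a chi-square version of the dynamic slicing statistic of [16]. Take Poisson$(\nu)$ samples from each of the two sequences, with $\nu$ as in Algorithm 1, and put
$$\widetilde D=\frac1\nu\max_\Pi\Big[\sum_{f\in\Pi}\frac{S_f^2}{T_f}-8|\Pi|\log(6N)\Big]_+.$$
The maximum is over all finite partitions into intervals. Dynamic programming computes it in time $O(N^2)$.

**Theorem IV.1.** *If $N\le n^2/L^7$, then for every pairwise distance, (1) is at least $1/3$ for some configuration of some instance in $\mathcal I(n,0)$. If $N\ge L^4(n^2+n\Lambda)$, then $\widetilde D$ separates the clusters with probability at least $1-\delta$ throughout $\mathcal I(n,d)$.*

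The proof is in Appendix B. Thus the pairwise framework of [1] cannot attain the length in Theorem III.1, whichever distance is used. On a fixed instance with $N\to\infty$, however, $\widetilde D$ loses only a constant factor in the error exponent. Refining partitions to obtain exponential error bounds is a classical idea [17].

**Corollary IV.1.1.** *Let the sets $\mathcal P_k$ be finite, and let $d_H$ be the smallest value of $h$ between different clusters. If $Cd_L\le d_H\le1$, then k-medoids with $\widetilde D$ has error exponent at least $c\,d_H$. No rule has exponent above $2d_H$, even if it knows the distributions and is not restricted to ranks.*

*Proof.* By martingale convergence, each pair from different clusters has an interval partition with $h_\Pi\ge d_H/2$. Condition (7) in Appendix B then holds for large $N$ with $\Lambda=cNd_H$.

For the converse, take two configurations that differ in one sequence, by a pair attaining $d_H$. Their data laws have Hellinger affinity at least $(1-d_H/2)^N$, so $P_e\ge(1-d_H/2)^{2N}/4$. ∎

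**Theorem IV.2.** *If $N\ge L^3n^4\Lambda$, the KS distance separates the clusters with probability at least $1-\delta$ throughout $\mathcal I(n,0)$. If $N\le n^4/L^{11}$, then (1) for the KS distance is at least $1/3$ for some configuration of some instance in this class.*

The proof is in Appendix B.

## V. Vector Observations

In $\mathbb R^m$, landmarks allow a tailored rule to identify nearly $n^m$ boxes.

**Theorem V.1.** *Let $m\ge1$ and*
$$\gamma_m=\min\Big\{1+\frac{3m}4,\ \frac{2m+4}3\Big\}.$$
*The smallest length at which one rule has $P_e\le1/10$ on all of $\mathcal I(n,0)$ lies between $L^{-C}n^{\gamma_m}$ and $L^Cn^{\gamma_m}$. The upper bound is attained in polynomial time by a rank rule that is given $n$.*

The proof is in Appendix B. The formula changes at $m=4$. Above that dimension, there is too little probability mass to place a heavy cell in a constant fraction of the boxes.

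## VI. Conclusion

For three or more clusters of scalar continuous distributions, we determined the cost of not knowing the distributions as a function of the tailored length, the error probability and the cluster diameter. The optimum is attained by k-medoids with a dissimilarity built from all the sequences. Distances between two sequences can need polynomially more data.

The bounds are sharp only up to logarithmic factors and for fixed $M$. The lower bounds use a third cluster, so no optimality is claimed for $K=2$. For $m\ge2$, the dependence on $d$ and $\delta$ is not determined here.

## Appendix

### A. Technical Lemmas

We use the Mecke formula [18]: for a Poisson process $Y$ with finite atomless intensity $\lambda$ and any measurable $\phi\ge0$,
$$E\sum_{x\in Y}\phi(x,Y\setminus\{x\})=\int E\phi(x,Y)\,d\lambda(x).$$
For a configuration, write $\bar p=p_1+\dots+p_M$.

**Lemma A.1.** *Take independent Poisson samples with intensities $\nu p$ and $\nu q$. Let $\Pi$ be a fixed partition with at most $B$ cells, and put $A=\nu h_\Pi(p,q)$. For suitable absolute constants $c_0,C_0$ and every $u\ge1$, with probability at least $1-6e^{-u}$,*
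$$\frac{c_0A^2}{A+B}-R_\Pi(u)\le Q_\Pi\le3A+R_\Pi(u).$$

*Proof.* Let $\mu_f=\nu(p+q)(f)$ and $v_f=(p-q)(f)/(p+q)(f)$, so that $A=\sum\mu_fv_f^2$. Given the totals $T_f$, the variables $Z_f=(S_f-T_fv_f)/\sqrt{T_f}$ of the occupied cells are independent, centered and $1$-sub-Gaussian. With $W=\sum(T_f-1)_+v_f^2$,
$$Q_\Pi-W=\sum_{T_f>0}\big(Z_f^2-(1-v_f^2)\big)+2\sum_{T_f>0}\sqrt{T_f}\,v_fZ_f.$$
Apply Bernstein's inequality to the first sum and the sub-Gaussian tail bound to the second. Since $\sum T_fv_f^2\le W+B'$, with probability at least $1-4e^{-u}$,
$$|Q_\Pi-W|\le W/2+C(\sqrt{B'u}+u).$$

Next, $Ee^W\le\exp\sum\mu_f(e^{v_f^2}-1)\le e^{2A}$. Hence $W\le2A+u$ with probability at least $1-e^{-u}$.

For the lower tail, we claim that
$$Ee^{-v_f^2(T_f-1)_+}\le\exp\big(-c\mu_f^2v_f^2/(1+\mu_f)\big).$$
If $\mu_f\le4$, this follows from $P(T_f\ge2)\ge c\mu_f^2$. If $\mu_f>4$, the left side is at most $\exp(v_f^2-\mu_fv_f^2/2)$, which proves the claim. By Cauchy–Schwarz, $\sum\mu_f^2v_f^2/(1+\mu_f)\ge A^2/(A+B)$. So $W\ge cA^2/(A+B)-u$ with probability at least $1-e^{-u}$. ∎

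Call a cell of $\Pi_B$ *large* if its $\bar p$-mass exceeds $16M/B$.

**Lemma A.2.** *In Algorithm 1, suppose $B\ge4$ and $\nu\ge B\log B$. For every $y>0$, the large cells of $\Pi_B$ have total mass less than $2y$ with probability at least $1-e^{-\nu y/8}$.*

*Proof.* Divide the line into $B/4$ fixed intervals of mass $\tau=4M/B$, called tiles. Call a tile deficient if it receives at most a quarter of its expected number $\nu\tau$ of pooled points. A tile contained in a cell is deficient. Hence at least half the mass of each large cell lies in deficient tiles.

By the Chernoff bound and a union bound, there are $s$ or more deficient tiles with probability at most $B^se^{-s\nu\tau/4}\le e^{-s\nu\tau/8}$. Take $s=\lceil y/\tau\rceil$. ∎

For the next two lemmas, fix a configuration of an instance in $\mathcal I(n,d)$. Let $p,q$ be the distributions of two sequences in different clusters. Choose the distribution of one sequence from each remaining cluster, and let $s$ be the sum of these. Then $p+q+s\le\bar p$.

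Put $n_1=2Mn$, and draw an independent labeled Poisson$(n_1)$ sample from each of these $K$ distributions. Give the points from $p$ and $q$ the signs $+1$ and $-1$, and call all other points *landmarks*. The signed points have intensity $\lambda=n_1(p+q)$. Given their positions, their signs are independent with mean
$$g=\frac{dp-dq}{dp+dq}.$$
The *null experiment* replaces these signs by fair coins.

**Lemma A.3.** *In any dimension, the laws of the labels and ranks in this experiment and in the null experiment have total variation distance at least $1/6-o(1)$.*

*Proof.* Form two configurations from the $K$ chosen distributions. Both have $p_1=p$ and $p_2=q$, and they differ only in whether $p_3=p$ or $p_3=q$.

With probability $1-o(1)$, each Poisson sample has at least $Mn$ points. Dealing these points at random then produces the ranks of either configuration at length $n$. In the null experiment the two constructions have the same law, so the tailored rule outputs one of the two correct partitions with probability at most $1/2$. In the true experiment, the construction for that partition yields it with probability at least $2/3-o(1)$. ∎

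**Lemma A.4.** *Let $m=1$. Let $\Pi_B$ be nested partitions into $B$ intervals, where $B$ ranges over the powers of two in $[n,n^{8/5}]$. Suppose the union of all their large cells has $\bar p$-mass at most $1/(nL^2)$. Then for some such $B$,*
$$h_{\Pi_B}(p,q)\ge\frac{cB}{n^2L}.\tag{2}$$

*Proof.* Delete the union of the large cells from all the measures. This changes the laws in Lemma A.3 by $o(1)$. It changes each $h_{\Pi_B}$ by at most $3/(nL^2)$, because $(x-y)^2/(x+y)$ has partial derivatives bounded by $3$. It therefore suffices to prove (2) after the deletion.

Every cell of $\Pi_B$ now has total intensity at most $\eta_B=16Mn_1/B$. Let $B_1$ be the smallest power of two with $\eta_{B_1}\le1$, and let $B_2$ be the largest one not exceeding $n^{8/5}$. Integrals of $g$ and related functions are with respect to $\lambda$.

*Step 1: a seminorm that controls all rank rules.* Cut the cells of $\Pi_{B_1}$ at the landmarks, and call the resulting intervals *pieces*. Each piece $V$ has $\lambda(V)\le1$, and the expected number of pieces is at most $Cn$. Define
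$$\omega_V(\phi)=\sup_{I\subset V\text{ an interval}}\Big|\int_I\phi\Big|,\qquad \|\phi\|_*^2=E\sum_V\Big[\frac{(\int_V\phi)^2}{\lambda(V)}+\omega_V(\phi)^2\Big].$$
By Minkowski's inequality, $\|\cdot\|_*$ is a seminorm.

Reveal the labeled landmarks and the ordered string of signs in each piece. This determines all labels and ranks. The landmarks and the string lengths have the same law in both experiments. Given them, the strings are independent.

Consider a piece with $t$ signed points $X_1<\dots<X_t$. The chi-square divergence of its string from a uniform string is
$$\sum_{\emptyset\ne J\subset\{1,\dots,t\}}\Big(E\prod_{j\in J}g(X_j)\Big)^2.$$
For $t=1$ this equals $(\int_Vg)^2/\lambda(V)^2$. For $t\ge2$, integrate first over one variable indexed by $J$, between its neighbors. Since $|g|\le1$, each expectation has absolute value at most
$$\frac{t!}{\lambda(V)^t}\,\omega_V(g)\,\frac{\lambda(V)^{t-1}}{(t-1)!}=\frac{t\,\omega_V(g)}{\lambda(V)}.$$
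The length $t$ has probability at most $\lambda(V)^t/t!$, and $\sum_t2^tt^2/t!$ is finite. Kullback–Leibler divergence is additive over the pieces and is bounded by chi-square divergence. So its total is at most $C\|g\|_*^2$. Pinsker's inequality and Lemma A.3 give
$$\|g\|_*\ge c.\tag{3}$$

*Step 2: one resolution.* Let $g_B$ be the $\lambda$-average of $g$ on each cell of $\Pi_B$. Then $\int g_B^2=n_1h_{\Pi_B}$. Cauchy–Schwarz gives $\|g_{B_1}\|_*^2\le2n_1h_{\Pi_{B_1}}$.

Suppose $\phi$ integrates to zero on every cell of $\Pi_B$, where $B\ge B_1$. Only the cells that an interval covers partially contribute to its integral, and there are at most two of them. Hence $\omega_V(\phi)^2\le2\eta_B\int_V\phi^2$. A cell covered partially by a piece must contain a landmark, so
$$\sum_V\frac{(\int_V\phi)^2}{\lambda(V)}\le\sum_{\substack{f\in\Pi_B\\ f\text{ contains a landmark}}}\int_f\phi^2.$$
A cell contains a landmark with probability at most $\eta_B$. Thus $\|\phi\|_*^2\le3\eta_B\int\phi^2$, and in particular
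$$\|g_{2B}-g_B\|_*^2\le3\eta_Bn_1h_{\Pi_{2B}}.$$

*Step 3: the finest scales.* Let $\phi=g-g_{B_2}$ and $\eta=\eta_{B_2}$. Since $|\phi|\le2$, we have $\omega_V(\phi)\le4\eta$. Also,
$$\Big(\int_V\phi\Big)^2\le8\lambda(V\cap f_-)^2+8\lambda(V\cap f_+)^2.$$
Here $f_-$ and $f_+$ are the cells of $\Pi_{B_2}$ containing the left and right endpoints of $V$. A term is omitted when its endpoint is not a landmark.

To bound the first term, fix the right endpoint $y$. Within the relevant cell of $\Pi_{B_1}$, list the cells of $\Pi_{B_2}$ leftward from $y$, cutting the first one at $y$. Let their $\lambda$-masses be $l_1,l_2,\dots$, each at most $\eta$.

The left endpoint is a landmark in the $j$-th cell with probability at most $\eta$. When $y$ is itself a landmark, this conditioning is justified by the Mecke formula. On that event,
$$\frac{\lambda(V\cap f_-)^2}{\lambda(V)}\le\frac{l_j^2}{l_1+\dots+l_j},$$
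because $z^2/(z+b)$ increases in $z$. Moreover,
$$\sum_j\frac{l_j^2}{l_1+\dots+l_j}\le\int_0^1\min\{1,\eta/z\}\,dz=\eta\log(e/\eta).$$
Sum over the right endpoints, and treat $f_+$ symmetrically. Since $\eta\le Cn^{-3/5}$, we obtain $\|\phi\|_*^2\le Cn\eta^2\log(e/\eta)=o(1)$.

Finally, (3) and the triangle inequality give
$$c\le\sum_{B_1\le B\le B_2}\sqrt{n^2h_{\Pi_B}/B}.$$
The sum has at most $3\log n$ terms, which proves (2). ∎

All the lower bounds use one layout. Let $G=2\lfloor n/(2L^2)\rfloor$. Arrange disjoint intervals from left to right as
$$J_0,\ I_1,E_1,I_1',J_1,\ I_2,E_2,I_2',J_2,\ \dots,\ I_G,E_G,I_G',J_G,$$
where $J_0$ begins with an interval $U$. The single member of $\mathcal P_3$ spreads mass $1/(2G)$ uniformly over each $I_j$ and each $I_j'$. For $k\ge4$, the single member of $\mathcal P_k$ is uniform on its own interval further to the right. In dimension $m$, use the $m$-fold products of these distributions. A *box* is a product of $m$ of the intervals $E_j$.

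**Lemma A.5.** *The instance has tailored length at most $n$ if the following two conditions hold.*

1. *Each marginal of each member of $\mathcal P_1\cup\mathcal P_2$ is supported on the $J_j$ and $E_j$. It is uniform on $U$ with mass at least $1/4$. It gives each $J_j$ mass at least $L/n$ and each $E_j$ mass at most $1/n$.*
2. *For $k=1,2$, some union of boxes has mass at least $L/n$ under every member of $\mathcal P_k$ and mass zero under every member of $\mathcal P_{3-k}$.*

*Proof.* By Chernoff bounds, all of the following hold at length $n$ with probability $1-o(1)$, uniformly over configurations.

In the first coordinate, the sequences of clusters 1 and 2 are exactly those represented among the $\lfloor n/5\rfloor$ smallest pooled observations. Two of the remaining sequences have overlapping ranges exactly when they belong to the same cluster. The leftmost such group is cluster 3.

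In each coordinate, every $I_j$ and $I_j'$ contains a point of cluster 3. These points divide the points of clusters 1 and 2 into runs. Each $J_j$ produces a long run, of at least $L/2$ points, and each $E_j$ contains fewer than $L/2$. A point in a short run therefore lies in $E_j$, where $j$ is the number of long runs to its left.

The ranks thus reveal the box of every observation that lies in one. Each sequence of cluster $k\in\{1,2\}$ has an observation in the $k$-th union of condition 2 and none in the other. This identifies its cluster. ∎

Let $M'=M-K+2$, and define two vectors in $\{\pm1\}^{M'}$:
$$\epsilon=(1,-1,1,1,\dots,1),\qquad\epsilon'=(1,-1,-1,1,\dots,1).$$
Write $F(x)$ for the law of independent Poisson variables with mean vector $x$, and $\mathbf 1$ for the all-ones vector.

**Lemma A.6.** *Let $0\le a\le1$, $\theta>0$, $\pi\ge0$ and $\theta+\pi\le1$. Put*
$$F_\epsilon=\theta F(\mathbf 1)+\tfrac\pi2\big[F(a\mathbf 1+a\epsilon)+F(a\mathbf 1-a\epsilon)\big]+(1-\theta-\pi)F(0).$$
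*Then $H^2(F_\epsilon,F_{\epsilon'})\le C\pi^2a^4/\theta$.*

*Proof.* In $L^2(F(\mathbf 1))$, the likelihood ratios $\Phi(x)=F(x)/F(\mathbf 1)$ have inner products $\exp((x-\mathbf 1)\cdot(y-\mathbf 1))$. The squared norm of
$$\Phi(a\mathbf 1+a\epsilon)+\Phi(a\mathbf 1-a\epsilon)-2\Phi(a\mathbf 1)$$
is a second difference of this smooth function in each of its two arguments. It is therefore at most $Ca^4$, and the same holds for $\epsilon'$. Now use the triangle inequality together with $H^2(F_\epsilon,F_{\epsilon'})\le\sum(F_\epsilon-F_{\epsilon'})^2/(\theta F(\mathbf 1))$. ∎

### B. Proof of Main Results

#### 1) Proof of Theorem III.1

We have $\nu\ge N/10$. Apply Lemma A.2 with $y=1/(nL^3)$ to each power of two in $[n,n^{8/5}]$. The hypothesis of Lemma A.4 fails with probability at most $3\log n\cdot e^{-L\Lambda/80}\le\delta/3$. Step 3 of the algorithm fails with probability at most $Me^{-\nu}\le\delta/3$.

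Given the pooled sample, Lemma A.1 holds for all pairs and all partitions in the list, except with probability at most $3M^2\sum_re^{-u_r}\le\delta/3$. Assume that none of these failures occurs.

For a pair within a cluster, $Q-R\le3\nu d_L$ on every partition. Hence $D(i,j)\le d$.

For a pair in different clusters, take $B$ from Lemma A.4. Put $t=B/n\ge1$ and $\rho=c\nu/(nL)$, so that $A\ge\rho t$. Then
$$\frac{A^2}{A+B}\ge\frac t2\min\{\rho,\rho^2/n\}.$$
For this partition $u_r\le L\Lambda$, so $R\le CtL(\sqrt{n\Lambda}+\Lambda)$.

The assumption on $N$ gives $\rho\ge cL^3(\Lambda+n^{3/4}\Lambda^{1/4})$. Considering $\Lambda\le n$ and $\Lambda>n$ separately, we get
$$\min\{\rho,\rho^2/n\}\ge cL^3(\sqrt{n\Lambda}+\Lambda).$$
The bounds $d\le1/(nL^4)$ and $N\ge L^4n^3d$ also give $\min\{\rho,\rho^2/n\}\ge cL^2\nu d$. For large $n$, therefore,
$$Q-R\ge\frac{c_0A^2}{A+B}-2R>3\nu d.\qquad∎$$

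#### 2) Proof of Theorem III.2

Extra samples can be ignored, and $L^{-11}\Psi>2n$. So we may assume $N\ge2n$.

Use the layout of Lemma A.5 with $J_0=U$. Assign the first $M'$ sequences to clusters 1 and 2 according to $\epsilon$ or $\epsilon'$, and assign one sequence to each other cluster. The two resulting partitions differ.

For $i\le M'$, let $p_i$ be the normalization of a measure $w_i$. This measure is uniform on each interval, with weight $1$ on $U$ and weight $4L/n$ on each $J_j$, $j\ge1$. The sets $\mathcal P_1$ and $\mathcal P_2$ consist of the $p_i$ of each sign. We describe a cell $E_j$ by the vector $x=(2Nw_i(E_j))_{i\le M'}$. Put
$$\alpha=L^5/n^2,\qquad a=2N\alpha.$$
A *mask* has $x=\mathbf 1$. A cell *marked* with $\xi\in\{\pm1\}$ has $x=a(\mathbf 1+\xi\epsilon)$ under $\epsilon$, and $x=a(\mathbf 1+\xi\epsilon')$ under $\epsilon'$.

In each construction below, $w_i(E_j)\le1/n$ and the total weight lies in $[1,4]$. Lemma A.5 then applies whenever each mark occurs at least $2n/L^4$ times.

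Poisson samples with intensities $2Nw_i$ supply $N$ samples from every $p_i$, except with probability $Me^{-N/4}$. Let $\varrho$ be the Hellinger affinity between their laws under $\epsilon$ and $\epsilon'$, where each law is averaged over the random cells. Let $\beta$ bound the probability that the instance lies outside $\mathcal I(n,d)$. Since $1-\mathrm{TV}\ge\varrho^2/2$,
$$\delta+\beta+Me^{-N/4}\ge\varrho^2/4.\tag{4}$$

*The term $n\Lambda$.* Mark all cells, with alternating signs. Then $\beta=0$ and $\varrho^2=e^{-2Ga}\ge e^{-4NL^3/n}$. So (4) gives $\delta\ge e^{-4NL^3/n}/8$. As $\delta\le1/10$,
$$N\ge cn\Lambda/L^3.\tag{5}$$

*The term $n^{7/4}\Lambda^{1/4}$.* We show that
$$N\ge cn^{7/4}\Lambda^{1/4}/L^6.\tag{6}$$
If $\Lambda>n/L^3$, this follows from (5). Assume $\Lambda\le n/L^3$. If $a>1$, then $N>n^2/(2L^5)$, which also gives (6). So assume $a\le1$.

Independently make each cell a mask with probability $1/2$, and otherwise mark it with a fair sign. Then $\beta\le2e^{-cG}$, so $\beta+Me^{-N/4}\le\delta$. The affinity for one cell is at least $1/2$. By Lemma A.6 it is also at least $1-Ca^4$. Hence $\varrho^2\ge e^{-CGa^4}$, and (4) gives $Ga^4\ge c\Lambda$. This implies (6).

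*The term $n^3d$.* Suppose $N\le n^3d/L^{10}$, so that $a\le1$. Let $\ell=\lceil\log n\rceil$ and $s_r=r^2/\ell^2$ for $1\le r\le\ell$. Lagrange interpolation gives $\phi(0)=\sum_rb_r\phi(s_r)$ for every polynomial $\phi$ of degree less than $\ell$, where
$$b_r=\prod_{j\ne r}\frac{j^2}{j^2-r^2}=\frac{2(-1)^{r-1}(\ell!)^2}{(\ell-r)!(\ell+r)!},\qquad|b_r|\le2.$$
Let $b_r^\pm$ be the positive and negative parts of $b_r$, and put $\Sigma=\sum b_r^+=1+\sum b_r^-\le2\ell$.

Under $\epsilon$, each cell independently draws a fair sign $\xi$ and sets
$$x=\begin{cases}a(\mathbf 1+\xi\epsilon)&\text{with probability }1/(2\Sigma),\\ a(\mathbf 1+\xi\epsilon)+s_r\mathbf 1&\text{with probability }b_r^-/(2\Sigma),\\ a(\mathbf 1+\xi\epsilon')+s_r\mathbf 1&\text{with probability }b_r^+/(2\Sigma).\end{cases}$$
Under $\epsilon'$, exchange $\epsilon$ and $\epsilon'$. With probability $1-o(1)$, each mark occurs at least $G/(16\ell)\ge2n/L^4$ times.

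For $i,i'$ in the same cluster, every cell satisfies $(\sqrt{x_i}-\sqrt{x_{i'}})^2\le a^2/s_1=a^2\ell^2$. Normalizing $w_i$ projects $\sqrt{w_i}$ onto the unit ball of $L^2$, which does not increase distances. Therefore
$$d_L\le Ga^2\ell^2/N\le NL^{10}/n^3\le d.$$
Thus $\beta=o(1)$.

The difference between the two laws of one cell is
$$\frac1{2\Sigma}E_\xi\big[\Delta(a(\mathbf 1+\xi\epsilon))-\Delta(a(\mathbf 1+\xi\epsilon'))\big],\qquad\Delta(z)=F(z)-\sum_rb_rF(z+s_r\mathbf 1).$$
The $k$-th derivative of $s\mapsto F(z+s\mathbf 1)$ has $\ell_1$ norm at most $(2M)^k$. Taylor's theorem and the interpolation identity give
$$\|\Delta(z)\|_1\le2\ell(2M)^\ell/\ell!=o(1/n).$$
There are fewer than $n$ cells, so $\varrho=1-o(1)$. This contradicts (4). Hence $N>n^3d/L^{10}$, which together with (5) and (6) proves the theorem. ∎

#### 3) Proof of Theorem IV.1

*Lower bound.* It suffices to treat $N=\lfloor n^2/L^7\rfloor$. Keep $\alpha$, $a$, masks and marks as above, and note that $a\le1/2$.

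To the right of $U$, place $G$ blocks. Each block has $b=\lceil N/G\rceil$ slots, each flanked by empty intervals, followed by a fixed interval of weight $4L/n$. Independently, each slot is a mask with probability $1/2$, is marked with a fair sign with probability $1/b$, and is otherwise empty.

In block $j$, let $E_j$ be the first marked slot, or the first slot if none is marked. Let $I_j$ and $I_j'$ be the empty intervals beside it. The remaining stretches form the $J_j$. The total weight is at most $4$, and each $E_j$ independently carries a given mark with probability at least $1/4$. By Lemma A.5, the instance lies in $\mathcal I(n,0)$ with probability $1-o(1)$.

The distribution in $\mathcal P_3$ now depends on the random slots, but a pairwise distance among sequences 1, 2 and 3 does not observe it. By Lemma A.6, the laws of the Poisson samples for these sequences under $\epsilon$ and $\epsilon'$ have squared Hellinger distance at most
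$$Gb\cdot\frac{Ca^4}{b^2}\le\frac{CG^2a^4}N\le\frac{CN^3L^{16}}{n^6}=o(1).$$
Under $\epsilon$ we want $\mathrm{dist}(\mathbf x_3,\mathbf x_1)<\mathrm{dist}(\mathbf x_3,\mathbf x_2)$, and under $\epsilon'$ the reverse strict inequality. The two probabilities sum to at most $1+o(1)$. So (1) is at least $1/2-o(1)$ for some valid instance.

*Upper bound.* We show that $\widetilde D$ separates the clusters with probability at least $1-\delta$ whenever each pair from different clusters has an interval partition $\Pi$ with
$$h_\Pi\ge C\Big(d_L+\frac{|\Pi|\log N+\Lambda}N\Big).\tag{7}$$
Put $u=\log(8M^2/\delta)$. Since $h_\Pi\le2$, condition (7) makes the probability that some Poisson count exceeds $3\nu$ at most $\delta/2$.

For a pair $p,q$ within a cluster, condition on the positions $X_j$ of the at most $2N$ points. Their signs are independent with means $g(X_j)$, where $g=(dp-dq)/(dp+dq)$. For a division of the points into $k$ consecutive groups,
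$$\sum_fS_f^2/T_f\le2\sum_jg(X_j)^2+2\sum_fZ_f^2.$$
Here $Z_f$ is the centered sign sum of the group divided by $\sqrt{T_f}$. The $Z_f$ are independent and satisfy $Ee^{Z_f^2/4}\le\sqrt2$.

There are at most $(2N)^k$ such divisions. With probability at least $1-e^{-u}$, all of them, for all $k$, satisfy $\sum Z_f^2\le4u+4k\log(6N)$. As in Lemma A.1, $\sum g(X_j)^2\le2\nu d_L+u$ with probability at least $1-e^{-u}$. Hence $\nu\widetilde D\le4\nu d_L+10u$.

For a pair in different clusters, (7) gives $A=\nu h_\Pi\ge|\Pi|$. By Lemma A.1, with probability at least $1-6e^{-u}$,
$$\nu\widetilde D\ge c\nu h_\Pi-C(|\Pi|\log N+u).$$
If the constant in (7) is large enough, this exceeds $4\nu d_L+10u$. A union bound over the pairs proves the claim.

Finally, apply Lemma A.4 to the exact quantile partitions of $\bar p$, which have no large cells. When $N\ge L^4(n^2+n\Lambda)$, inequality (2) and Assumption 1 imply (7). ∎

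#### 4) Proof of Theorem IV.2

For a partition into $B$ intervals,
$$h_\Pi\le\sum_f|p(f)-q(f)|\le2B\,d_{KS}(p,q).$$
By Lemma A.4, different clusters are therefore at KS distance at least $\kappa=c/(n^2L)$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] bounds the probability that an empirical distribution function has uniform error above $z$ by $2e^{-2Nz^2}$. Taking $z=\kappa/5$ proves the first claim.

For the second claim, Theorem IV.1 covers $N\le n$. For $n<N\le n^4/L^{11}$, use the instance with alternating marks from the proof of (5). Its first two distributions agree on $U$ and have mass $O(1/L)$ outside $U$. Their KS distance is at most $2\alpha=o(N^{-1/2})$.

To the right of $U$, each empirical distribution function is within $O_P((LN)^{-1/2})$ of its mean. This follows from Chebyshev's inequality for the number of points outside $U$, and the Dvoretzky–Kiefer–Wolfowitz inequality given that number. At the midpoint of $U$, $\sqrt N$ times the difference of two empirical distribution functions has a nondegenerate normal limit.

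Thus, with probability $1-o(1)$, both KS distances in (1) are attained on $U$. The three sequences restricted to $U$ are exchangeable, so (1) is at least $1/2-o(1)$. ∎

#### 5) Proof of Theorem V.1

The case $m=1$ follows from Section III. Let $m\ge2$, so that $\gamma_m\ge5/2$.

*Upper bound.* We change only the list of partitions in Algorithm 1. In each coordinate, construct the nested pooled partitions up to level $B_*$, the smallest power of two that is at least $n^2L$. By Lemma A.2 with $y=4M/B_*$, with probability $1-o(1)$ every finest interval has marginal $\bar p$-mass at most $16M/B_*$. Condition on such partitions.

For a finite set $Y\subset\mathbb R^m$, define a partition $\mathcal T(Y)$ as follows. In each coordinate, start with the whole line. Repeatedly split into its two children every interval that contains that coordinate of a point of $Y$, stopping at level $B_*$. Then take the product of these $m$ partitions. It has at most $(1+|Y|\log_2B_*)^m$ cells, and enlarging $Y$ refines it.

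Let $Y$ be the set of all points in the experiment of Lemma A.3. For each $x\in Y$, reveal its label and the cell $V_x$ of $\mathcal T(Y\setminus\{x\})$ that contains it. In each coordinate, the side of $V_x$ is the largest interval of the nested family containing $x$ and no other point. If there is no such interval, it is the finest interval containing $x$.

Two sides are therefore either disjoint or the same finest interval. The second case occurs somewhere with probability $O(n^2/B_*)=o(1)$. Outside that event, the revealed cells determine all ranks.

Moving every point within its own cell leaves all these cells unchanged. Indeed, an isolating side still contains no other point, its parent still contains another point, and points sharing a finest interval still share it. The event that the cells take given values is thus a product set.

Condition on the cells and on the landmark labels, whose joint law is the same in both experiments. The signs are then independent. The sign of $x$ has mean $g_{V_x}$, the $\lambda$-average of $g$ on $V_x$. By the Mecke formula, the Kullback–Leibler divergence from the null experiment is at most
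$$E\sum_{x\text{ signed}}g_{V_x}^2=n_1\,Eh_{\mathcal T(Y)}(p,q).$$
Lemma A.3 and Pinsker's inequality give $Eh_{\mathcal T(Y)}(p,q)\ge c/n$. The same holds if $Y$ has the larger intensity $n_1\bar p$. Since $h\le2$, it follows that $h_{\mathcal T(Y)}(p,q)\ge c/(2n)$ with probability at least $c/(4n)$.

Draw $nL$ independent Poisson sets $Y$ of intensity $n_1\bar p$ from the second block of $\nu$ samples of each sequence. Use their partitions $\mathcal T(Y)$ as the list. With probability $1-o(1)$:

- the block contains enough samples;
- every partition has at most $B=(nL)^m$ cells;
- every pair from different clusters has a partition in the list with $A\ge c\nu/n$.

Here $u_r\le L$ and $B'\le\min\{B,6\nu\}$. By Lemma A.1, $D$ vanishes within clusters and is positive between them, outside an event of probability $1/30$, once
$$\frac{A^2}{A+B}\ge C\sqrt{L\min\{B,\nu\}}.$$
This holds if $\nu\ge L^2nB^{3/4}$, and also if $\nu\ge L^2n^{4/3}B^{2/3}$. Only occupied cells need to be stored, so the running time is polynomial.

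*Lower bound.* Use the layout of Lemma A.5 with its $\Gamma=G^m$ boxes. Put weight $1$ uniformly on $U^m$ and weight $4L/n$ on each $J_j^m$, $j\ge1$. Set
$$N=\big\lfloor L^{-4}\min\{n\Gamma^{3/4},n^{4/3}\Gamma^{2/3}\}\big\rfloor,\qquad a=\frac{2NL^2}{n\Gamma},\qquad\theta=\min\Big\{\frac12,\frac N{\Gamma L^2}\Big\}.$$
Then $a\le1$. Independently, each box is a mask with probability $\theta$, is marked with a fair sign with probability $1/2$, and is otherwise empty.

With probability $1-o(1)$, each mark occurs at least $\Gamma/8$ times, and at most $3N/(2n)$ masks project onto any one $E_j$ in any coordinate. On this event each marginal weight of $E_j$ is at most $3/(4n)+2L^2/(nG)\le1/n$. Each of the first two clusters also has mass at least $L/n$ on its own marked boxes. By Lemma A.5, the instance lies in $\mathcal I(n,0)$.

By Lemma A.6, the squared Hellinger distance between the two data laws is at most
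$$\frac{C\Gamma a^4}\theta\le\frac{CN^4L^8}{n^4\Gamma^3}\max\Big\{2,\frac{\Gamma L^2}N\Big\}=o(1).$$
So (4) excludes $\delta=1/10$ at this length, and hence at every shorter one. Since $N\ge L^{-C}n^{\gamma_m}$, the proof is complete. ∎
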